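# Beyond the Lee Cutoff: Distribution-Free Prediction with Trained Rules under Monotone Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformalized Lee inference predicts individual treatment effects by calibrating at level $1-\alpha\pi$, where $\pi$ is the always-selected share. That cutoff is minimax for a fixed score. For a trained score, its least favorable population depends on the training sample, which the always-selected population cannot do. This paper determines what that distinction is worth. For i.i.d. units, we construct a finite-sample, distribution-free confidence bound on the always-selected miscoverage of any symmetric learner trained on a $1-\eta$ fraction of the treated-selected data. The bound is asymptotically sharp up to $O(\eta/\pi)$ when the joint error rates of overlapping fits concentrate. In Gaussian linear regression with $\gamma\in(0,1)$ covariates per treated-selected observation, we obtain the exact asymptotic minimax length over all distribution-free procedures. For $\pi<1$ it is strictly below the best conformalized Lee length, and its excess over the length without selection vanishes as $\gamma\to1$. The improvement factor is unbounded over $(\gamma,\pi)$. It remains unbounded against all procedures that use only the treated-selected sample and $\pi$ and are valid under exchangeability. The tuning constants are very large, so the construction proves attainability and is not a practical method.

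## 1 Introduction

When treatment brings additional units into the observed sample, a prediction rule is calibrated on one population and used on another. Under the monotonicity condition of D. S. Lee (2009), the target is an unknown fraction $\pi$ of the treated-selected population. J. H. Lee (2026) shows that split-conformal calibration at level $1-\alpha\pi$ gives coverage $1-\alpha$ for this target. For a given score, no smaller population cutoff is valid over all such subpopulations, because the target could contain every point that the prediction set misses.

When the rule is trained, the points it misses are partly an accident of the training sample. A subpopulation fixed before sampling can concentrate on errors that recur across training samples, but it cannot follow errors that move. The difficulty is to verify that errors move, using one sample and no model, when the rule is trained on nearly all of that sample. This paper shows that the verification is possible.

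The first main result is a finite-sample upper confidence bound on the target miscoverage of the fitted rule. It holds for every distribution and every symmetric learner, provided that units are i.i.d. The algorithm refits the rule after replacing small fractions of the training data, extrapolates to complete replacement, and runs an orthogonality test on the refits.

The second main result is that the bound is asymptotically sharp, up to a chosen tolerance, among bounds based on the treated-selected sample and $\pi$. This requires a concentration property that we call self-averaging. Validity does not depend on that property.

The third main result gives the exact limit of improvement in Gaussian regression with proportionally many covariates. Its lower bound covers randomized procedures that use all observed data, and a distribution-free procedure approaches it. For example, take $\alpha=0.1$, $\pi=0.25$, unit noise variance, and $0.9$ covariates per treated-selected observation. The best conformalized Lee length is about $14.2$, the minimax length is about $11.3$, and the length without selection is about $10.4$.

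Section 2 defines the problem. Section 3 presents the algorithm and the results, and Section 4 concludes. All proofs are in the appendix.

### 1.1 Related Work

**Sample selection and robust calibration.** The closest work is J. H. Lee (2026), whose model and ambiguity set we use. Related robust conformal methods include Jin, Ren and Candès (2023), Yin et al. (2024), and Cauchois et al. (2024). They take a worst case for the realized score, which in the present ambiguity set gives the level $1-\alpha\pi$. Ji, Lei and Spector (2023) use covariates to tighten Lee-type bounds. Our gain comes from a different source, and the controls enter only through their selection rate.

**Limits of distribution-free prediction.** Barber et al. (2021) show that coverage on all sufficiently large covariate subgroups essentially requires inflating the marginal level. Their bound is relative to an oracle that knows the distribution, so it leaves open the cost of estimation error. The last step in the proof of Theorem 3(iii) parallels their calculation. Without distribution shift, Vovk (2025) shows that assuming independence instead of exchangeability yields only limited gains. Theorem 3 shows that under selection the gain in length can be unbounded.

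**Evaluating a learner from one sample.** Gupta et al. (2022) study resampling estimates of a learner's bias and variance. Luo and Barber (2024) show that black-box tests of expected risk have little power unless the sample is many times the training size. Our bound avoids this obstruction because it concerns the realized fit. The construction draws on the resampling decomposition of Efron and Stein (1981), the extrapolation idea of Cook and Stefanski (1994), and the weak regularity argument of Frieze and Kannan (1999).

## 2 Setup, Learners, and Predictive Target

Unit $i\le N$ has covariates $X_i$, real potential outcomes $Y_i(0),Y_i(1)$, selection indicators $S_i(0),S_i(1)$, and assignment $D_i$. We observe $X_i$, $D_i$ and $S_i=S_i(D_i)$, and we observe $Y_i(D_i)$ when $S_i=1$.

**Assumption 1 (Sampling and assignment).** The vectors $(X_i,Y_i(0),Y_i(1),S_i(0),S_i(1))$ are i.i.d. and jointly independent of the assignment vector.

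**Assumption 2 (Monotone selection and positivity).** $S(1)\ge S(0)$ almost surely, and $\Pr\{S(0)=1\}>0$.

Let $\pi=\Pr\{S(0)=1\}/\Pr\{S(1)=1\}$. Let $P$ and $Q_0$ be the laws of $Z=(X,Y(1))$ given $S(1)=1$ and given $S(0)=1$, respectively. Proposition 1 of J. H. Lee (2026) states that $Q_0$ belongs to
$$
\mathcal Q(P,\pi)=\{Q\text{ a probability measure}: Q\ll P,\ dQ/dP\le1/\pi\}.
$$
Given all assignments and observed selection indicators, the treated-selected observations $Z_1,\dots,Z_m$ are i.i.d. from $P$. We write $Pf=\int f\,dP$ and $\langle f,g\rangle=P(fg)$.

A *procedure* receives the observed sample, independent randomness, and the values $(X,Y(0))$ of an independent always-selected test unit. It returns a jointly measurable set $\widehat C\subseteq\mathbb R$, whose Lebesgue measure is $|\widehat C|$. It is *valid* if $\Pr\{Y(1)\in\widehat C\}\ge1-\alpha$ whenever Assumptions 1 and 2 hold. The set $\widehat C-Y(0)$ has the same length and the same coverage for the individual treatment effect (ITE), and every ITE set has this form.

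### 2.1 Worst-Case Miscoverage of a Trained Rule

A *learner* is a measurable map from $n$ observations to a set-valued function of $x$, symmetric in the observations. Write $C_I(x)$ for its output on $(Z_i)_{i\in I}$, where $|I|=n$. Define
$$
M_I(x,y)=\mathbf 1\{y\notin C_I(x)\},\qquad \phi(z)=\mathbb E\,M_I(z).
$$
Thus $\phi(z)$ is the probability, over training samples, of missing the point $z$. For $0\le f\le1$, the conditional value-at-risk formula (Rockafellar and Uryasev, 2000) gives
$$
\mathcal R(f):=\max_{Q\in\mathcal Q(P,\pi)}Qf=\min_{c\in[0,1]}\Big\{c+\frac{P(f-c)_+}{\pi}\Big\}.\tag{1}
$$
The Lee cutoff controls $\mathcal R(M_I)=\min\{1,PM_I/\pi\}$. The worst marginal miscoverage over fixed targets is instead $\mathcal R(\phi)$. If the rule ignores its training data, the two coincide. If $\phi$ is constant, then $\mathcal R(\phi)=P\phi$ and the factor $1/\pi$ disappears.

**Definition 1 (Self-averaging).** Consider a sequence of learners and distributions with $n\to\infty$, and let $Z_1,Z_2,\dots$ be i.i.d. from $P$. The sequence is *self-averaging* if the following holds for every $r$. Whenever $I_1,\dots,I_r$ are index sets of size $n$ and all their intersection sizes divided by $n$ converge, $P(M_{I_1}\cdots M_{I_r})$ converges in probability to a constant that depends only on those limits.

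Self-averaging does not require the fitted rule to converge. Lemma 4 verifies it for least squares in a regime where estimation error does not vanish.

## 3 Counterfactual Prediction with a Trained Rule

### 3.1 Refitting Algorithm

For a function $f$ of $n$ i.i.d. observations, let $T_tf$ be its expectation after each observation is independently redrawn with probability $1-e^{-t}$. Lemma 1 recovers the effect of complete replacement from small replacements, with weights that do not depend on $n$ or $f$.

**Lemma 1 (Extrapolation).** For every integer $k\ge2$, $t_0>0$ and $\xi\in(0,1)$, there are $t_1,\dots,t_J\in(0,t_0]$ and real $a_1,\dots,a_J$ with $\sum_ja_j=1$ such that
$$
\Big\|\sum_ja_jT_{t_j}f-\mathbb Ef\Big\|_{L^k}\le\xi
$$
for all $n$, all $P$, and all measurable $f$ with values in $[0,1]$.

Fix a tolerance $\eta\in(0,1/2)$. The following constants depend only on $\eta$.

- Choose a polynomial $q$ of degree $k\ge2$ with $q(x)\ge x_+$ on $\mathbb R$ and $q(x)\le x_++\eta$ on $[-1,1]$. To obtain one, approximate $x_+$ from above within $\eta/2$ on $[-2,2]$, and add $\eta/2$ times a large even power of $x$.
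- Write $q(x-c)=\sum_{r=0}^kq_r(c)x^r$, and put $K=1+\max_{c\in[0,1]}\sum_r|q_r(c)|$.
- Apply Lemma 1 with $t_0=\eta/(2k)$ and with $\xi$ satisfying $(1+\xi)^k-1\le\eta/K$. Set
$$
\lambda_j=1-e^{-t_j},\quad A=\sum_j|a_j|,\quad \kappa=\frac{\eta^2}{8Kk^2A^k},\quad B=\big\lceil6A^2\kappa^{-2}2^{A^2/\kappa^2}\big\rceil.
$$

Let $n=\lfloor(1-\eta)m\rfloor$ and $s=\lfloor\eta m/(2k)\rfloor$. The first $n+ks$ observations form the *pool*. The remaining observations, at least $\eta m/2$ in number, form the calibration fold, with empirical law $\widehat P$.

A *layout* is drawn independently of the data. It divides the pool uniformly at random into a base $I$ of size $n$ and $k$ ordered spare groups of size $s$. For each $l\le k$ and $j\le J$, it independently chooses a uniform subset of $I$ of size $\lfloor\lambda_jn\rfloor\le s$. Replacing that subset by the first $\lfloor\lambda_jn\rfloor$ members of group $l$ gives a set $I_{lj}$. The layout determines the functions
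$$
F_l=\sum_ja_jM_{I_{lj}},\qquad \Delta^1=F_1-M_I,\qquad \Delta^l=F_1-F_l\quad(2\le l\le k).
$$

**Algorithm 1 (Refitted Lee bound).**

1. **Input:** $Z_1,\dots,Z_m$, a learner, $\eta$, and an estimate $\widehat\pi\in[0,1]$.
2. Draw a main layout. Denote its differences by $\Delta^l_1$, and compute $\widehat\mu_r=\widehat P(F_1\cdots F_r)$ for $r\le k$, with $\widehat\mu_0=1$.
3. Compute $\Delta^1_2,\dots,\Delta^1_B$ from $B-1$ independent layouts.
4. For $l\ge2$, compute $\Delta^l_2,\dots,\Delta^l_B$ from $B-1$ further layouts, drawn independently conditional on having the same base as the main layout.
5. The test passes if $|\widehat P(\Delta^l_b\Delta^l_{b'})|\le1/B$ for all $l$ and all $b\ne b'$.
6. If the test fails, set $\widehat H(c)=\widehat PM_I+\eta$. If it passes, set
$$
\widehat H(c)=\min\Big\{\widehat PM_I+\eta,\ \Big(\sum_rq_r(c)\widehat\mu_r+2\eta\Big)_+\Big\}.
$$
7. **Output:** the main fit $C_I$ and the bound $\widehat U=\min_{c\in[0,1]}\{c+\widehat H(c)/\widehat\pi\}$.

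The algorithm uses a bounded number of empirical averages of functions bounded by $4A^k$. By Hoeffding's inequality, there is $m_0(\eta)$ such that, for $m\ge m_0(\eta)$,
$$
\Pr\big\{\text{every such average is within }\min(1/B,\eta/K)\text{ of its value under }P\big\}\ge1-\eta/2.\tag{2}
$$
We set $\widehat U=\infty$ if $m<m_0(\eta)$ or $\widehat\pi=0$. Otherwise, the choice $c=0$ shows that $\widehat U$ never exceeds the Lee-type bound $(\widehat PM_I+\eta)/\widehat\pi$.

**Theorem 1 (Finite-sample validity).** Let $Z_1,\dots,Z_m$ be i.i.d. from any $P$. For every learner, every $\pi\in(0,1]$, and every nonrandom $Q\in\mathcal Q(P,\pi)$,
$$
\Pr\{QM_I>\widehat U,\ \widehat\pi\le\pi\}\le\eta.
$$

The test in Step 5 ensures that no fixed function, including the unknown density of $Q$, is likely to distinguish $M_I,F_1,\dots,F_k$. Independence of the spare groups then implies that products of the $F_l$ estimate the moments of their common part. The polynomial $q$ turns those moments into a bound of the form (1).

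**Corollary 1 (Counterfactual and ITE coverage).** Suppose Assumptions 1 and 2 hold. Fix an ordered list of $g$ learners, such as one score with $g$ cutoffs. Suppose that $\delta=(g+1)\eta<\alpha$ and $\Pr(\widehat\pi>\pi)\le\eta$. Report $C_I(X)$ for the first learner with $\widehat U\le\alpha-\delta$, and report $\mathbb R$ if there is none. With probability at least $1-\delta$, coverage conditional on the sample and layouts is at least $1-\alpha+\delta$. In particular, the procedure is valid.

The Hoeffding lower confidence bound in the appendix of J. H. Lee (2026) is an admissible $\widehat\pi$, and it is consistent when both arms grow. That paper's guarantee holds for almost every training fold when $\widehat\pi\le\pi$. The conditional guarantee here holds with high probability.

**Theorem 2 (Asymptotic sharpness).** Fix $\eta$ and $\pi$. Suppose that $m\to\infty$, $\widehat\pi\to\pi$ in probability, and the learner is self-averaging.

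(i) $\Pr\{\widehat U\le\mathcal R(\phi)+5\eta/\pi\}\to1$.

(ii) Let $\widetilde U$ be any statistic of $Z_1,\dots,Z_m$, $\pi$, and independent randomness such that $\Pr\{QM_I>\widetilde U\}\le\eta$ for every $Q\in\mathcal Q(P,\pi)$. Then $\limsup\Pr\{\widetilde U<\mathcal R(\phi)-\epsilon\}\le\eta$ for every $\epsilon>0$.

### 3.2 Minimax Length in Gaussian Regression

Theorem 2 concerns a given learner. We now optimize over all procedures. Fix $\alpha,\pi,\rho,\gamma\in(0,1)$ and $p_1\in(0,1]$, and let $\Phi$ denote the standard normal law.

Let $X\sim N(0,\mathrm{Id}_d)$, $\varepsilon\sim\Phi$, $Y(0)\sim\Phi$, $S(1)\sim\mathrm{Bernoulli}(p_1)$ and $D\sim\mathrm{Bernoulli}(\rho)$ be independent, within and across units. Suppose that
$$
Y(1)=X^\top\beta+\varepsilon,\qquad \beta\in\mathbb R^d,\qquad \frac{d}{N\rho p_1}\to\gamma .
$$
A unit with $S(1)=1$ is always-selected with conditional probability $\pi\,(d\nu/d\Phi)(\varepsilon)$, where $\nu\in\mathcal Q(\Phi,\pi)$ is unknown. The test unit therefore has noise law $\nu$, while the law of the observed data does not depend on $\nu$.

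A sequence of procedures *attains* length $\ell$ if $\sup_\beta\Pr_\beta(|\widehat C|>\ell)\to0$. The *minimax length* of a class is the infimum of the lengths attained within it.

Let $z(u)$ be the $1-u/2$ normal quantile, and let $G\sim\Phi$ be independent of $\varepsilon$. Put $v^2=\gamma/(1-\gamma)$ and $\sigma^2=1+v^2$, and define
$$
L=\inf\Big\{\int_{\mathbb R}\psi:\ 0\le\psi\le1,\ \ \mathbb E_{\varepsilon\sim\nu}\,\psi(\varepsilon+vG)\ge1-\alpha\ \text{ for all }\nu\in\mathcal Q(\Phi,\pi)\Big\}.\tag{3}
$$
In (3), selection acts on the noise $\varepsilon$ but not on the estimation error $vG$.

To isolate the role of independence, consider procedures that use only $Z_1,\dots,Z_m$, $\pi$, the test covariate, and independent randomness. Let $\chi_i\in\{0,1\}$ indicate always-selected status. Such a procedure is *exchangeably valid* if
$$
\Pr\{Y_{m+1}\in\widehat C\mid\chi_{m+1}=1\}\ge1-\alpha
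$$
whenever $(Z_i,\chi_i)_{i\le m+1}$ are exchangeable and $\Pr(\chi_i=1)=\pi$. Split-conformal Lee prediction with $\widehat\pi=\pi$ has this property, since its unconditional miss probability is at most $\alpha\pi$.

**Theorem 3 (Minimax length).** In this model, the following statements hold.

(i) The minimax length of valid procedures is $L$. The lower bound also applies to procedures that know $\pi$ and are required to cover only within this model.

(ii) The minimax length of split-conformal Lee prediction is $2\sigma z(\alpha\pi)$. This class allows every trained score, every split size, and every estimate from the assignment and selection data with $\widehat\pi\le\pi+o_p(1)$.

(iii) The minimax length of exchangeably valid procedures is at least $2(1-\alpha)\sigma z(\alpha\pi)$.

Proposition 1 evaluates $L$. Let $\nu^*$ be the law of a standard normal $\varepsilon$ given $|\varepsilon|>z(\pi)$. Let $t_v$ be the $1-\alpha$ quantile of $|\varepsilon+vG|$ when $\varepsilon\sim\nu^*$.

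**Proposition 1 (Size of the improvement).**

(i) $2\sigma z(\alpha)\le L\le2t_v<2\sigma z(\alpha\pi)$.

(ii) If $v^2\ge1+z(\pi)^2/\gamma$, then $L=2t_v$.

(iii) For fixed $\alpha$ and $\pi$, $L-2\sigma z(\alpha)\to0$ as $\gamma\to1$.

The quantity $2\sigma z(\alpha)$ is the length needed without selection. As $\gamma\to1$, the necessary excess over that length tends to zero, whereas the excess of conformalized Lee prediction diverges. The ratio of the length in Theorem 3(ii) to $L$ tends to $z(\alpha\pi)/z(\alpha)$, which is unbounded as $\pi\to0$.

With $\widehat\pi=\pi$, the procedure of Corollary 1 uses only the inputs allowed in Theorem 3(iii). Independence alone therefore accounts for an unbounded gain. Under the condition in Proposition 1(ii), the least favorable law $\nu^*$ is the homoskedastic version of the conditional-tail design simulated by J. H. Lee (2026). The example in the introduction satisfies this condition.

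## 4 Conclusion

The $1-\alpha\pi$ cutoff protects against a target population chosen after training. With i.i.d. units, coverage requires protection only against a population chosen beforehand. This paper shows that the difference can be exploited without distributional assumptions and determines its exact value in Gaussian regression.

The gain matters when estimation error is substantial and $\pi$ is well below one. It would be small in the Job Corps application of J. H. Lee (2026), where the plug-in adjustment adds less than three percent to the width. The number of refits in Algorithm 1 does not grow with the sample size, but it is far too large for applications. The best dependence on $\eta$ remains open.

## 5 Appendix

### 5.1 Auxiliary Lemmas

In Lemmas 2 and 3, $A\ge1$ and $\|\cdot\|$ is the norm of $L^2(P)$.

**Lemma 2 (Near orthogonality).** Let $\Delta_1,\dots,\Delta_B$ be i.i.d. random functions bounded by $2A$. Let $\mathcal E$ be the event that $|\langle\Delta_b,\Delta_{b'}\rangle|\le2/B$ for all $b\ne b'$. Then, for every nonrandom $h$,
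$$
\mathbb E\big[\mathbf 1_{\mathcal E}\langle h,\Delta_1\rangle^2\big]\le6A^2\|h\|^2/B.
$$

*Proof.* On $\mathcal E$, the absolute row sums of the Gram matrix are at most $4A^2+2\le6A^2$. Hence $\sum_b\langle h,\Delta_b\rangle^2\le6A^2\|h\|^2$. Since $\mathcal E$ is symmetric in the $\Delta_b$, all $B$ terms have the same expectation on it. ∎

**Lemma 3 (Weak regularity).** Let $F$ be a random function bounded by $A$, and let $\kappa>0$. There is a nonrandom partition with at most $2^{A^2/\kappa^2}$ cells whose conditional expectation operator $\Pi$ under $P$ satisfies
$$
\mathbb E|\langle h,F-\Pi F\rangle|\le\kappa\qquad\text{for every nonrandom }h\text{ with }|h|\le1.
$$

*Proof.* Start from the trivial partition, and suppose some $h$ violates the inequality. Let $\varsigma$ be the sign of $\langle h,F-\Pi F\rangle$, and let $h'\in\{-1,1\}$ be the pointwise sign of $\mathbb E[\varsigma(F-\Pi F)]$. Then
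$$
\mathbb E|\langle h',F-\Pi F\rangle|\ge\langle h',\mathbb E[\varsigma(F-\Pi F)]\rangle\ge\langle h,\mathbb E[\varsigma(F-\Pi F)]\rangle>\kappa.
$$
Split every cell according to $h'$ to obtain $\Pi'$. Since $\langle h',F-\Pi F\rangle=\langle h',\Pi'F-\Pi F\rangle$,
$$
\mathbb E\|\Pi'F\|^2-\mathbb E\|\Pi F\|^2=\mathbb E\|\Pi'F-\Pi F\|^2>\kappa^2.
$$
These expected squared norms lie in $[0,A^2]$, so there are at most $A^2/\kappa^2$ refinements. ∎

The limit in the next lemma is familiar from least squares ensembles (LeJeune, Javadi and Baraniuk, 2020). We include a derivation.

**Lemma 4 (Least squares is self-averaging).** Let $P$ be the treated-selected law of Section 3.2, and suppose $d/n\to\gamma'\in(0,1)$. Let $C$ be a fixed finite union of intervals, and let $C_I(x)=x^\top\widehat\beta_I+C$, where $\widehat\beta_I$ is the minimum-norm least squares estimate. This learner is self-averaging. With $v'^2=\gamma'/(1-\gamma')$,
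$$
P\big|\phi-\Pr(\varepsilon+v'G\notin C\mid\varepsilon)\big|\to0.
$$

*Proof.* Put $e_I=\widehat\beta_I-\beta$, and suppose $|I\cap I'|/n\to\theta$. We first show that
$$
e_I^\top e_{I'}\to\frac{\theta\gamma'}{1-\theta\gamma'}\quad\text{in probability}.\tag{4}
$$
Let $\Omega=(n^{-1}\sum_{i\in I}X_iX_i^\top)^{-1}$, and define $\Omega'$ from $I'$. We use three standard facts.

- With probability tending to one, $\Omega$, $\Omega'$ and all their leave-one-out versions have bounded operator norm (Davidson and Szarek, 2001).
- $n^{-1}\operatorname{tr}\Omega\to\gamma'/(1-\gamma')$ in probability, by the Marchenko–Pastur law.
- If $H$ has bounded norm and is independent of $X_i$, then $n^{-1}|X_i^\top HX_i-\operatorname{tr}H|$ exceeds any fixed positive number with exponentially small probability, by the Hanson–Wright inequality.

Given the design, $e_I^\top e_{I'}$ is a Gaussian quadratic form whose matrix has rank at most $d$ and norm $O_p(1/n)$. It therefore equals its conditional mean, $n^{-2}\sum_{i\in I\cap I'}X_i^\top\Omega\Omega'X_i$, up to $o_p(1)$.

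Let $u=n^{-1}\operatorname{tr}(\Omega\Omega')$. Deleting one observation changes these normalized traces by $O_p(1/n)$. The Sherman–Morrison formula gives $\Omega X_i=\Omega_{-i}X_i/(1+n^{-1}X_i^\top\Omega_{-i}X_i)$, and the denominators converge uniformly to $1/(1-\gamma')$. Hence, uniformly in $i$,
$$
n^{-1}X_i^\top\Omega\Omega'X_i=\begin{cases}(1-\gamma')^2u+o_p(1),&i\in I\cap I',\\(1-\gamma')u+o_p(1),&i\in I\setminus I'.\end{cases}
$$
The average of the left side over $i\in I$ is $n^{-1}\operatorname{tr}\Omega'$. Thus $(1-\gamma')(1-\theta\gamma')u\to\gamma'/(1-\gamma')$. The conditional mean is $\theta(1-\gamma')^2u+o_p(1)$, which proves (4).

Given the fits, the residuals $\varepsilon-X^\top e_{I_l}$ of a new observation are centered Gaussian with covariances $1+e_{I_l}^\top e_{I_{l'}}$. These converge by (4). Each limiting marginal is nondegenerate and $C$ has finite boundary, so the joint miss probabilities converge. This is self-averaging.

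Finally, the law of $e_I$ is rotation invariant and $\|e_I\|\to v'$. Hence $x^\top e_I$ converges in distribution to $v'G$ whenever $\|x\|^2/d\to1$. Bounded convergence gives the last claim. ∎

### 5.2 Proofs

**Proof of Lemma 1.** The operators $T_t$ form a symmetric Markov semigroup. For $k\ge2$, every such semigroup extends to an analytic family of contractions on complex $L^k$ in a sector containing $\{|\arg t|<2/k\}$ (Stein, 1970, Chapter III; Liskevich and Perelmuter, 1995).

The operator $T_t$ multiplies the order-$r$ Hoeffding component by $e^{-rt}$. Since $|f-\mathbb Ef|\le1$,
$$
\|T_t(f-\mathbb Ef)\|_{L^k}\le\|T_t(f-\mathbb Ef)\|_{L^2}^{2/k}\le e^{-2t/k}.
$$
Choose $t_*>t_0$ with $e^{-2t_*/k}\le\xi/4$. The map $t(\zeta)=t_*\{(1-\zeta)/(1+\zeta)\}^{1/k}$ sends the open unit disc into the sector. It maps a compact subinterval of $(0,1)$ onto $[t_0/2,t_0]$. Choose distinct $\zeta_1,\dots,\zeta_J$ in that subinterval with $b=\prod_j\zeta_j\le\xi/4$, and put $t_j=t(\zeta_j)$.

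The rational function $R(\zeta)=\prod_j\zeta_j(1-\zeta_j\zeta)/(\zeta_j-\zeta)$ satisfies $R(0)=1$, and $|R|=b$ on the unit circle. Let $h$ be a Banach-valued analytic function on the disc with norm at most one. Integrating $R(\zeta)h(\zeta)/\zeta$ over circles with radius increasing to one gives
$$
\Big\|h(0)-\sum_ja_j'h(\zeta_j)\Big\|\le b,\qquad a_j'=(1-\zeta_j^2)\prod_{i\ne j}\frac{\zeta_i(1-\zeta_i\zeta_j)}{\zeta_i-\zeta_j}.
$$
The choice $h=1$ gives $\sum_ja_j'\ge1/2$. The choice $h(\zeta)=T_{t(\zeta)}(f-\mathbb Ef)$ gives $\|\sum_ja_j'T_{t_j}(f-\mathbb Ef)\|_{L^k}\le\xi/2$. Take $a_j=a_j'/\sum_ia_i'$. ∎

**Proof of Theorem 1.** We may assume $m\ge m_0(\eta)$. Let $w=\pi\,dQ/dP\in[0,1]$ and $\mu_r=P(F_1\cdots F_r)$. Let $\mathcal E$ be the event that $|\langle\Delta^l_b,\Delta^l_{b'}\rangle|\le2/B$ for all $l$ and all $b\ne b'$.

*Step 1. Replacing $M_I$ by $F_1$.* Given the pool observations, $\Delta^1_1,\dots,\Delta^1_B$ are i.i.d. Lemma 2 and the Cauchy–Schwarz inequality give
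$$
\mathbb E\big[\mathbf 1_{\mathcal E}|\langle w,F_1-M_I\rangle|\big]\le\kappa.\tag{5}
$$

*Step 2. Extracting the common part.* Throughout Steps 2 and 3, condition on the main base $I$ and on $(Z_i)_{i\in I}$. The functions $F_1,\dots,F_k$ are then i.i.d., because they use disjoint groups of independent observations and independent deletions. Take $\Pi$ from Lemma 3, and put $\bar F=\Pi F_1$. Then
$$
\mathbb E|\langle w,F_1-\bar F\rangle|\le\kappa.\tag{6}
$$
Replace the factors of $\mu_r$ by their projections one at a time. At each replacement, the product of the other factors is bounded by $A^k$ and is independent of the factor being replaced. Lemma 3 therefore gives
$$
\mathbb E\big|\mu_r-P(\Pi F_1\cdots\Pi F_r)\big|\le kA^k\kappa.
$$
If we condition further on all pool observations, $\Pi$ remains fixed and $\Delta^l_1,\dots,\Delta^l_B$ are i.i.d. for each $l\ge2$. Applying Lemma 2 to an orthonormal basis of the range of $\Pi$ gives
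$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|\bar F-\Pi F_l\|^2\big]\le2^{A^2/\kappa^2}\,6A^2/B\le\kappa^2.
$$
Now replace each $\Pi F_l$ by $\bar F$, and sum the errors over $r\le k$. This yields
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{r\le k}|\mu_r-P\bar F^r|\Big]\le2k^2A^k\kappa.\tag{7}
$$

*Step 3. Applying the polynomial bound.* Since $0\le w\le1$ and $q(x)\ge x_+$ on all of $\mathbb R$,
$$
\langle w,\bar F-c\rangle\le Pq(\bar F-c)=\sum_rq_r(c)P\bar F^r.
$$
Together with (6) and (7), this gives
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{c\in[0,1]}\Big(\langle w,F_1-c\rangle-\sum_rq_r(c)\mu_r\Big)_+\Big]\le\kappa+2Kk^2A^k\kappa.
$$
This inequality does not involve $\Pi$, so we may integrate out the conditioning.

*Step 4. Conclusion.* Let $\Xi=\sup_{c\in[0,1]}(\langle w,M_I-c\rangle-\sum_rq_r(c)\mu_r)_+$. Adding (5) gives
$$
\mathbb E[\mathbf 1_{\mathcal E}\Xi]\le4Kk^2A^k\kappa=\eta^2/2.
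$$
Hence $\Pr(\mathcal E,\ \Xi>\eta)\le\eta/2$. Exclude this event and the failure event in (2), which together have probability at most $\eta$.

On the remaining event, $\langle w,M_I-c\rangle\le PM_I\le\widehat PM_I+\eta$. If the test passes, then $\mathcal E$ holds, and so $\langle w,M_I-c\rangle\le\sum_rq_r(c)\widehat\mu_r+2\eta$ as well. In either case,
$$
\pi(QM_I-c)=\langle w,M_I-c\rangle\le\widehat H(c)\qquad\text{for all }c\in[0,1].
$$
Since $\widehat H\ge0$, the inequality $\widehat\pi\le\pi$ implies $QM_I\le\widehat U$. ∎

**Proof of Corollary 1.** Condition on the assignments and observed selection indicators, and apply Theorem 1 to each learner with $Q=Q_0$. With unconditional probability at least $1-\delta$, all $g$ bounds hold. The reported set then has conditional miscoverage at most $\alpha-\delta$. Its marginal miscoverage is at most $(\alpha-\delta)+\delta$. ∎

**Proof of Theorem 2.** Definition 1 extends to random index sets that are independent of the data and whose intersection proportions converge in probability to constants. Indeed, those proportions lie in deterministic shrinking neighborhoods of their limits with probability tending to one. Convergence along every deterministic sequence implies uniform convergence on these neighborhoods.

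For part (i), we first show that the test passes with probability tending to one. Each $\langle\Delta^l_b,\Delta^l_{b'}\rangle$ is a fixed linear combination of joint miss probabilities of two fits. The intersection sizes are hypergeometric variables or sums of two such variables, so their proportions converge. Thus the inner product converges in probability to a constant.

Since the inner product is bounded, that constant is the limit of its mean. For $l=1$ the mean is zero: given the pool, the two differences are independent, $I$ and every $I_{1j}$ are uniform $n$-subsets, and $\sum_ja_j=1$. For $l\ge2$ it is also zero: given the pool and the base, the two differences are independent, and $F_1$ and $F_l$ have the same law. The calibration errors are $o_p(1)$, which proves the claim.

Next, expand $\mu_r$ into terms $P(M_{I_{1j_1}}\cdots M_{I_{rj_r}})$. For two or more of these index sets, the intersection proportion converges to the product of the corresponding factors $1-\lambda_{j_l}$. The limits are the same if fit $l$ instead replaces each base observation independently, with probability $\lambda_{j_l}$, by a new draw. Under that scheme the fits are independent given the base observations, with means $T_{t_{j_l}}M_I(z)$. Self-averaging and bounded convergence give
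$$
\mu_r=\int\mathbb E\Big[\Big\{\sum_ja_jT_{t_j}M_I(z)\Big\}^r\Big]P(dz)+o_p(1).
$$
By Lemma 1 and the binomial theorem, the integrand is within $(1+\xi)^k-1\le\eta/K$ of $\phi(z)^r$. Hence, uniformly in $c$,
$$
\widehat H(c)\le Pq(\phi-c)+3\eta+o_p(1)\le P(\phi-c)_++4\eta+o_p(1).
$$
Part (i) follows from (1).

For part (ii), let $\Sigma$ be the covariance operator of $M_I$ in $L^2(P)$. For disjoint $I_1,\dots,I_4$, self-averaging gives
$$
4\|\Sigma\|_{\rm HS}^2=\mathbb E\langle M_{I_1}-M_{I_2},\,M_{I_3}-M_{I_4}\rangle^2\to0.
$$
Let $Q$ attain $\mathcal R(\phi)$. Then $QM_I$ has mean $\mathcal R(\phi)$ and variance at most $\|\Sigma\|_{\rm HS}/\pi^2\to0$. The assumed guarantee for this $Q$ gives the result. ∎

**Proof of Theorem 3.**

*Lower bound in (i).* Suppose a sequence attains $\ell$, and place the prior $N(0,\mathrm{Id}_d)$ on $\beta$. Only the treated-selected outcomes carry information about $\beta$. Given all inputs of the procedure, the test mean $X^\top\beta$ is therefore normal, with some mean $\widehat y$ and variance
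$$
v_N^2=X^\top(\mathrm{Id}_d+W)^{-1}X,\qquad W=\sum_{i\le m}X_iX_i^\top.
$$
Given $m\ge d$, the variable $X^\top W^{-1}X$ is distributed as a ratio $\chi^2_d/\chi^2_{m-d+1}$. Also $d/m\to\gamma$, and the smallest eigenvalue of $W$ diverges. Hence $v_N\to v$ in probability. Define
$$
\psi_N(u)=\Pr\{\widehat y+u\in\widehat C,\ |\widehat C|\le\ell\}.
$$
This function does not depend on $\nu$, and $\int\psi_N\le\ell$ by Fubini's theorem.

Given the inputs, $Y(1)-\widehat y$ has the law of $\varepsilon+v_NG$ with $\varepsilon\sim\nu$. Its total variation distance from the law of $\varepsilon+vG$ tends to zero in probability. Coverage therefore implies
$$
\mathbb E_\nu\psi_N(\varepsilon+vG)\ge1-\alpha-o(1)\qquad\text{for every }\nu\in\mathcal Q(\Phi,\pi).
$$
Let $\psi$ be a weak-star subsequential limit of $\psi_N$ in $L^\infty(\mathbb R)$. Then $0\le\psi\le1$ and $\int\psi\le\ell$. Since $\varepsilon+vG$ has a density, $\psi$ is feasible in (3). Thus $\ell\ge L$.

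*Upper bound in (i).* Fix $\ell>L$ and a feasible $\psi$ with $\int\psi<\ell$. Mix $\psi$, with small weight, with the indicator of a long interval. This keeps the integral below $\ell$ and makes the worst-case coverage strictly larger than $1-\alpha$. Truncation to a sufficiently long interval preserves both properties.

On each cell of a grid of mesh $h$, replace the function by the indicator of a subinterval with the same integral. This changes its convolution with the $N(0,v^2)$ density by $O(h)$ uniformly. We obtain a finite union of intervals $C$ with $|C|<\ell$, and a number $\epsilon>0$, such that
$$
\sup_\nu\Pr\nolimits_\nu(\varepsilon+v'G\notin C)\le\alpha-\epsilon
$$
for all $v'$ in a neighborhood of $v$.

Use the learner of Lemma 4 in Corollary 1, with $g=1$ and the Hoeffding bound $\widehat\pi$. This procedure is valid. Choose $\eta$ so small that $\gamma'=\gamma/(1-\eta)<1$, the corresponding $v'$ lies in that neighborhood, and $2\eta+5\eta/\pi<\epsilon$.

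Under every $Q\in\mathcal Q(P,\pi)$, the law of $\varepsilon$ belongs to $\mathcal Q(\Phi,\pi)$. Also $\mathcal R$ is $1/\pi$-Lipschitz in $L^1(P)$. Lemma 4 thus gives $\limsup\mathcal R(\phi)\le\alpha-\epsilon$. By Theorem 2, the procedure reports a translate of $C$ with probability tending to one along every deterministic sequence with $d/m\to\gamma$ and $\widehat\pi\to\pi$. Conditioning on the assignments and observed selection indicators extends this to random $m$ and $\widehat\pi$. When $n\ge d$, the residuals do not depend on $\beta$, so the convergence is uniform in $\beta$.

*Part (ii).* If $\nu=\Phi$, the test observation has law $P$. The conformal rank argument bounds its miss probability by $\alpha\mathbb E\widehat\pi\le\alpha\pi+o(1)$. The lower-bound argument above gives $\psi$ with $\int\psi\le\ell$ and $\mathbb E\psi(\sigma G)\ge1-\alpha\pi$. The Neyman–Pearson lemma gives $\ell\ge2\sigma z(\alpha\pi)$.

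Conversely, use absolute least squares residuals, $\lfloor\sqrt m\rfloor$ calibration observations, and a consistent $\widehat\pi$. By (4) with $\theta=1$, the cutoff converges in probability to $\sigma z(\alpha\pi)$, uniformly in $\beta$.

*Part (iii).* Condition on $m$. Draw $\beta$ from the prior, and draw $Z_1,\dots,Z_{m+1}$ from $P$. Let $r_i$ be $Y_i$ standardized by its conditional mean and variance given $X_i$ and the other $m$ observations. Then $r_{m+1}=(Y_{m+1}-\widehat y)/\sigma_N$, where $\sigma_N^2=1+v_N^2$. It is standard normal and independent of the inputs.

For $\nu\in\mathcal Q(\Phi,\pi)$, draw conditionally independent labels $\chi_i$ with success probabilities $\pi(d\nu/d\Phi)(r_i)$. The labeled observations are exchangeable, and $\Pr(\chi_i=1)=\pi$. Given $\chi_{m+1}=1$, the inputs keep their law, and $r_{m+1}\sim\nu$ is independent of them.

Take a weak-star limit of the functions $u\mapsto\Pr\{\widehat y+\sigma_Nu\in\widehat C,\ |\widehat C|\le\ell\}$. This gives $\psi$ with $\int\psi\le\ell/\sigma$ and $\nu\psi\ge1-\alpha$ for all $\nu$. By (1), some $c\in[0,\alpha]$ satisfies
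$$
c+\pi^{-1}\mathbb E\{1-\psi(G)-c\}_+\le\alpha.
$$
For $\widetilde\psi=\min\{1,\psi/(1-c)\}$, it follows that $1-\mathbb E\widetilde\psi(G)\le\pi(\alpha-c)/(1-c)\le\alpha\pi$. The Neyman–Pearson lemma gives
$$
\ell/\sigma\ge(1-c)\int\widetilde\psi\ge2(1-\alpha)z(\alpha\pi).\qquad∎
$$

**Proof of Proposition 1.** For (i), the lower bound follows from $\nu=\Phi$ and the Neyman–Pearson lemma. The function $f_t(e)=\Pr(|e+vG|>t)$ increases in $|e|$, so $\nu^*$ maximizes $\nu f_t$ over $\mathcal Q(\Phi,\pi)$. Hence $L\le2t_v$. At $t=\sigma z(\alpha\pi)$, positivity of $f_t$ and $\pi<1$ give $\pi\,\nu^*f_t<\Phi f_t=\alpha\pi$. Therefore $t_v<\sigma z(\alpha\pi)$.

For (ii), let $\varphi$ be the standard normal density and $b=z(\pi)/\sqrt\gamma$. Under $\Phi$, given $\varepsilon+vG=\sigma vu$, the variable $\varepsilon/\sqrt\gamma$ has law $N(u,1)$. Under $\nu^*$, the density of $\varepsilon+vG$ at $\sigma vu$ is thus proportional to $e^{-v^2u^2/2}h(u)$, where $h(u)=\Pr(|u+G|>b)$. We have
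$$
h(u)=2e^{-u^2/2}\int_b^\infty\varphi(x)\cosh(xu)\,dx,\qquad h'(u)=2e^{-u^2/2}\varphi(b)\sinh(bu).
$$
For $u\ge0$, Mills' inequality $\Pr(G>b)\ge b\varphi(b)/(1+b^2)$ gives
$$
\frac{h'(u)}{h(u)}\le\frac{\varphi(b)\tanh(bu)}{\Pr(G>b)}\le(1+b^2)u\le v^2u.
$$
The density is therefore symmetric and nonincreasing in $|u|$. The Neyman–Pearson lemma gives $L\ge2t_v$.

For (iii), the function $u\mapsto\Pr(|u+G|>t)$ is even, with second derivative at most $2\sup|\varphi'|<1/2$. Since $\mathbb E_{\nu^*}\varepsilon^2\le1/\pi$,
$$
\Pr\nolimits_{\nu^*}(|\varepsilon+vG|>vt)\le\Pr(|G|>t)+\frac1{4\pi v^2}.
$$
For large $v$, this gives $t_v\le v\,z\big(\alpha-1/(4\pi v^2)\big)\le\sigma z(\alpha)+O(1/v)$. Combining this with (i) proves the claim. ∎
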